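# Limits of Data Encoding for Byzantine-Resilient Sparse Optimization: The Cost of Accessing Arbitrary Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Data, Song and Diggavi showed that data encoding protects distributed coordinate descent against a constant fraction of Byzantine workers at constant overhead, provided that coordinates are chosen in fixed blocks. We study arbitrary sets of coordinates, which sparse optimization needs.

A vector of $d$ words is stored with redundancy $r$ on $m$ workers, $t$ of which may be corrupt. The master retains at most $d/8$ words, and a word can hold an address. We prove that a deterministic scheme that returns the sum of any $B$ coordinates by reading at most $qB$ stored words, where $1\le q<t+1$, must have
$$r=\Omega\Big(\big(d/(qB)\big)^{\frac1q-\frac1{t+1}}\Big).$$
The encoding may be nonlinear, and interaction, communication and computation are unlimited. At constant redundancy the overhead is therefore $\Omega(\min\{t,\log(d/B)\})$, even for a uniformly random set of coordinates. For fixed $t$ and $r$ and growing $d/B$, no code improves asymptotically on the $t+1$ reads per coordinate of replication.

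When the corrupt set is fixed before a public random seed is drawn, we determine the optimal overhead up to a constant factor, for balanced storage of constant redundancy and large enough $d/B$. We also give a deterministic scheme with constant redundancy for $B\ge m$ and any fixed corrupt fraction below $1/2$. Its read overhead is $O(d^\gamma)$ for any fixed $\gamma>0$, and its amortized update overhead is $O(\log^2 d)$.

## 1 Introduction

Many large optimization problems are solved by steps that touch little of the data and little of the model. Coordinate descent (CD) changes a few coordinates per iteration. An online learner with sparse features needs only the coordinates that occur in the current sample. When the data and the model are spread over untrusted workers, one would like to keep this economy while protecting every step.

Replication multiplies the storage and the work by $\Theta(t)$, where $t$ is the number of corrupt workers. Data, Song and Diggavi [DSD19] showed that encoding can do much better. With a third of the $m$ workers corrupt, their gradient descent and CD algorithms increase the storage and the workers' computation by a constant factor only.

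For CD, they ask for an encoding in which any small set of coordinates can be updated and recovered through a small set of encoded symbols, in spite of the adversary [DSD19, Section 5]. Their code has constant overhead when the set is a union of fixed blocks of $m-2t$ coordinates. A set that meets $B$ different blocks costs $mB$ symbols. This is the typical case for randomly selected coordinates and for the support of a sparse sample.

The usual coding bounds do not rule out a better code. If $B\ge m$, then $O(B)$ symbols are enough to protect $B$ coordinates, as the block code itself shows. The question is whether one encoding of linear size can offer such a short list of symbols for every set.

### 1.1 Our Contributions

We show that it cannot when $t$ and $d/B$ grow. We count the stored words that are accessed, assume that a word can hold an address, and let the master retain only a small constant fraction of the vector.

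- **A lower bound for all encodings (Theorem 1).** At constant redundancy, every deterministic scheme has overhead $\Omega(\min\{t,\log(d/B)\})$. This holds even if only the sum of the coordinates is wanted, the set is uniformly random, and the master may abort when it detects an attack. The bound is tight when $t=O(\log(d/B))$ and $t/m$ is bounded away from $1/2$ from below.
- **The optimal overhead with public randomness (Theorem 2).** Suppose that the corrupt set is fixed before the seed is drawn and that the failure probability is $\delta$. For $t/m$ as above, balanced storage of sufficiently large constant redundancy, $d\ge m$ and $d/B\ge(m/\delta)^{\Omega(1)}$, the optimal overhead is $\Theta(\min\{t,\log(m/\delta)/\log(m/t)\})$.
- **A deterministic scheme for arbitrary sets (Theorem 3).** For $B\ge m$ and any fixed corrupt fraction below $1/2$, we obtain constant redundancy, read overhead $O(d^\gamma)$ and amortized update overhead $O(\log^2d)$. This improves polynomially on replication and on the block code when $t\ge d^{\Omega(1)}$.

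Our lower bounds do not cover secret randomness or cryptographic assumptions. For deterministic schemes with $t$ much larger than $\log d$, a gap remains between Theorems 1 and 3.

### 1.2 Paper Organization

Section 2 gives the model and the results, and Section 3 discusses related work. Section 4 proves the lower bounds. Section 5 gives the constructions. Section 6 covers real-valued encodings, stragglers, and the consequences for CD.

### 1.3 Notation

We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_U$ for the indicator vector of a set $U$. The notation $Z\sim\theta$ means that $Z$ contains each element of the ground set independently with probability $\theta$.

For a subspace $V\subseteq\mathbb F^d$, let $\operatorname{piv}V$ be the set of indices that occur as the first nonzero position of a vector in $V$. Then $|\operatorname{piv}V|=\dim V$, and a vector of $V$ is determined by its entries on $\operatorname{piv}V$. If $V\subseteq V'$, then $\operatorname{piv}V\subseteq\operatorname{piv}V'$.

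## 2 Problem Setting and Our Results

### 2.1 Coordinate Access

A *word* is an element of a prime field $\mathbb F=\mathbb F_p$, which may represent a fixed-point number. The system stores a vector $\mathbf w\in\mathbb F^d$, such as a model or the nonzero entries of a data matrix. For a set $U\subseteq[d]$ of size $B$, the master can request three operations:

- $\mathsf{Read}(U)$ returns $\mathbf w_U$.
- $\mathsf{Sum}(U)$ returns $\langle\mathbf 1_U,\mathbf w\rangle$, the margin of a sparse binary sample.
- $\mathsf{Update}(U,\cdot)$ overwrites $\mathbf w_U$ with given values.

We prove the lower bounds for $\mathsf{Sum}$, so they also hold for $\mathsf{Read}$.

The memory consists of fewer than $p$ *cells*, each holding one word and owned by one worker. An encoding is an arbitrary pair of maps: $\mathbf v(\mathbf w)$ gives the contents of the cells, and $\sigma(\mathbf w)\in\mathbb F^\mu$ is retained by the master. Nothing else is kept between operations. The *redundancy* is at most $r\ge1$ if at most $rd$ cells are nonzero. The storage is *balanced* if no worker has more than $rd/m$ nonzero cells.

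An operation is any interactive protocol among the master and the workers. Its *cost* is the total number of probes, that is, of reads and writes of cells. Messages and computation are free. The *overhead* is at most $q\ge1$ if every fault-free execution costs at most $qB$. Unprotected storage has $r=q=1$.

### 2.2 Adversary Model

The adversary controls a set $I$ of at most $t$ workers, where $t\ge1$. It knows the whole state of the system and has unlimited computing power.

A scheme is *sound against $I$* if, for all $\mathbf w$ and $U$, the fault-free execution gives the right answer and no behaviour of $I$ produces a wrong one. Aborting under attack is allowed. A scheme *tolerates* $I$ if it always gives the right answer. Our lower bounds assume only soundness, while our constructions tolerate the adversary.

A *seeded scheme* is a distribution over deterministic schemes that obey common resource bounds. Its failure probability is at most $\delta$ if, for each $I$ with $|I|\le t$, the scheme drawn is sound against $I$ with probability at least $1-\delta$. Thus $I$ is chosen before the seed, but the data, the requests and the attack may depend on the seed.

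### 2.3 Our Approach to the Lower Bound

A random sample of a $\theta$ fraction of the cells, together with the cells of one query, determines about $\theta^qd$ independent linear functions of $\mathbf w$. This is fewer than the number of cells sampled, so it gives no contradiction.

Soundness adds that these functions stay determined after any $t$ cells are deleted. We show that an event with this property is either very rare or becomes likely in a denser sample. Hence the cells of one query let the denser sample determine about $\theta^qd$ new functions. After about $\theta^{-q}$ repetitions, which all use the same denser sample, a small part of the memory would determine more than it can hold.

**Theorem 1 (Deterministic Schemes).** *Consider a deterministic scheme for $\mathsf{Sum}$ that is sound against every set of at most $t$ workers. Let it have redundancy $r$, overhead $q$ and master memory $\mu\le d/8$.*

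- *If $q<t+1$, then*
$$r\ \ge\ \frac1{200}\left(\frac{d}{700\,qB}\right)^{\frac1q-\frac1{t+1}}.\tag{1}$$
- *In all cases,*
$$q\ \ge\ \min\left\{\frac{t+1}2,\ \frac{\log(d/B)}{4\log(200r)}\right\}.\tag{2}$$
- *If, for each $\mathbf w$, the cost is at most $qB$ only on average over a uniformly random $U$, both statements hold with $2q$ in place of $q$.*

**Remark 1 (Comparison with replication).** With $2t+1$ copies, the master can read $t+1$ of them and consult the rest only if these disagree. Fix $t$ and let $d/B\to\infty$. By (1), every scheme with $r=(d/B)^{o(1)}$ has $q\ge t+1-o(1)$. For example, detecting a single faulty worker takes $(2-o(1))B$ reads. For a set known in advance, one checksum gives $B+1$ reads when $m>B$.

**Remark 2 (Polynomial storage does help).** Let $g$ divide $B$, with $g+2t\le m$. For every set of $g$ coordinates, store a Reed–Solomon codeword of length $g+2t$ on distinct workers. Any $g+t$ consistent symbols certify the values. This gives $q=1+t/g$ with $r=O((g+t)d^{g-1})$.

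**Theorem 2 (Seeded Schemes).** *Let $0<\delta\le1/2$.*

*(a) A seeded scheme for $\mathsf{Sum}$ with failure probability $\delta$, balanced storage of redundancy $r$, and $\mu\le d/32$ has*
$$q\ \ge\ \min\left\{\frac t6,\ \frac{\log(d/B)}{4\log(200r)},\ \frac{\log\big(m/(64r\delta)\big)}{3\log(4m/t)}\right\}.$$

*(b) Fix $\tau<1/2$, and let $t\le\tau m$ and $d\ge m$. There is a seeded scheme for all three operations with failure probability $\delta$, balanced storage of redundancy $O(1)$, $\mu=0$, and overhead*
$$O\left(\min\left\{t,\ \frac{\log(m/\delta)}{\log(m/t)}\right\}\right).$$
*Overhead $O(t)$ is attained without a seed.*

For constant $r$ and $d/B\ge(m/\delta)^{\Omega(1)}$, the two parts match. Part (b) is the familiar division of the workers into random committees. The new statement is that no encoding improves on it in this regime.

### 2.4 Our Approach to Deterministic Access

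When $t$ is much larger than $\log d$, Theorem 1 leaves room to share the cost of error correction across a batch. We store a multivariate polynomial and read it along one curve through all the requested points. The master picks a curve whose probes are spread evenly over the workers. It can check this without knowing who is corrupt, so decoding never fails.

**Theorem 3 (Arbitrary Sets).** *Fix $\gamma>0$ and $\tau<1/2$. Let $t\le\tau m$ and $m\le B\le d$. There is a deterministic scheme that tolerates every set of at most $t$ workers, with the following guarantees. The constants depend on $\gamma$ and $\tau$.*

- *The total storage is $O(d)$ words.*
- *Each $\mathsf{Read}$ or $\mathsf{Sum}$ costs $O(Bd^\gamma)$ probes.*
- *Each $\mathsf{Update}$ costs $O(B\log^2d)$ probes, amortized.*
- *The master uses $O(Bd^\gamma)$ words of workspace and retains one counter.*
- *The initial encoding costs $O(d\log d)$ probes.*

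## 3 Related Work

### 3.1 Coded Optimization

Coded matrix-vector multiplication was developed for stragglers in [LLPPR18]. Byzantine workers are handled by [DSD19] and by Lagrange coded computing [YLR+19]. Encoded CD with stragglers is studied in [KSDY19]. Draco [CWCP18] replicates each task $2t+1$ times, and interaction and checks at the master reduce this to $t+1$ [HMYB25, WHM26]. None of these schemes serves arbitrary sets of single words at overhead $o(t)$.

Work on sparsity in coded computing, such as [WLSY18, DR21], concerns linear encodings. The results of [SW21, BW25] concern the bandwidth needed to compute on Reed–Solomon coded data. Theorem 1 bounds the workers' memory accesses for every code and any bandwidth.

### 3.2 Local Decoding and Data Structures

The closest lower bound is that of Katz and Trevisan [KT00]: a locally decodable code of constant rate needs roughly logarithmically many probes. Applied to a batch as a whole, it says nothing once $B\ge\log d$. Theorem 1 gives up to a logarithmic number of probes *per coordinate*, in a model where whole workers fail and soundness is exact.

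Sparse inner products on noisy memory were studied by de Wolf [dW09]. Batch codes [IKOS04] balance the load of arbitrary batches when there are no faults. Blocki and Zhang [BZ25] obtain constant amortized locality for consecutive positions, using secret randomness or a resource-bounded channel. Lower bounds for memory checking [BKV24] let the adversary control the entire memory.

Our proof builds on cell sampling [Sie04, PTW10, Lar12]. Separating a small core from a random sample also appears in the work of Gur and Lachish [GL21]. Lemma 3 is a variant of Talagrand's inequalities for two-point spaces [Tal95], proved by his induction.

The committees of Theorem 2(b) combine information dispersal [Rab89] with random sampling. For Theorem 3, decoding many Reed–Muller positions along one curve follows Cramer, Xing and Yuan [CXY20], whose decoder is randomized. Updates use the logarithmic method [BS80], which was applied to codes in [CKO14].

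## 4 Our Lower Bounds

Fix a deterministic scheme. Let $P_{\mathbf w}(U)$ be the set of cells probed in the fault-free execution of $\mathsf{Sum}(U)$ on $\mathbf w$.

### 4.1 What Soundness Implies

**Lemma 1.** *Let the scheme be sound against $I$. Suppose that $\sigma(\mathbf w')=\sigma(\mathbf w)$, and that $\mathbf v(\mathbf w')$ and $\mathbf v(\mathbf w)$ agree on the cells of $P_{\mathbf w}(U)$ not owned by $I$. Then $\langle\mathbf 1_U,\mathbf w'\rangle=\langle\mathbf 1_U,\mathbf w\rangle$.*

*Proof.* Store $\mathbf w'$, and let the workers in $I$ act as if they held their parts of $\mathbf v(\mathbf w)$. By induction on the steps, every probe and message is as in the fault-free execution on $\mathbf w$. So the master outputs $\langle\mathbf 1_U,\mathbf w\rangle$. By soundness, this is the right answer for $\mathbf w'$. ∎

Any $t$ cells have at most $t$ owners. Under the hypothesis of Theorem 1, the following property therefore holds with $k=t$.

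> **Property $\mathbf C_k$.** If $\sigma(\mathbf w')=\sigma(\mathbf w)$, and $\mathbf v(\mathbf w')$ differs from $\mathbf v(\mathbf w)$ in at most $k$ cells of $P_{\mathbf w}(U)$, then $\langle\mathbf 1_U,\mathbf w'\rangle=\langle\mathbf 1_U,\mathbf w\rangle$.

Sections 4.2–4.4 use only Property $\mathbf C_k$, for some $k\ge1$, and the resource bounds. They prove Theorem 1 with $k$ in place of $t$.

For a set $Z$ of cells, define
$$\Phi_{\mathbf w}(Z)=\{\mathbf w':\ \sigma(\mathbf w')=\sigma(\mathbf w),\ \mathbf v(\mathbf w')_Z=\mathbf v(\mathbf w)_Z\},$$
$$L_{\mathbf w}(Z)=\{\mathbf a\in\mathbb F^d:\ \langle\mathbf a,\cdot\rangle\text{ is constant on }\Phi_{\mathbf w}(Z)\}.$$
Even for a nonlinear encoding, $L_{\mathbf w}(Z)$ is a subspace, and it grows with $Z$. Property $\mathbf C_k$ gives
$$P_{\mathbf w}(U)\subseteq Y\ \text{ and }\ |R|\le k\quad\Longrightarrow\quad\mathbf 1_U\in L_{\mathbf w}(Y\setminus R).\tag{3}$$

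### 4.2 Two Lemmas on Random Sets of Cells

The first lemma says that few cells determine few linear functions.

**Lemma 2.** *For each $\mathbf w$, let $C(\mathbf w)$ be a set of at most $z$ cells. Let $\mathbf w$ be uniform, and let $Z\sim\rho$ be independent of it. Then*
$$\mathbb E\dim L_{\mathbf w}(C(\mathbf w)\cup Z)\le\mu+2z+2\rho rd+2.$$

*Proof.* Form a message from $\sigma(\mathbf w)$ and two lists of address–content pairs. The first list covers $C(\mathbf w)$, and the second covers the nonzero cells of $Z$. End each list with a word that is not an address. The messages are prefix-free, so their entropy, measured in words, is at most their expected length. This is at most $\mu+2z+2\rho rd+2$.

The message and $Z$ determine the set $\Phi_{\mathbf w}(C(\mathbf w)\cup Z)$. It contains $\mathbf w$ and lies in an affine space of dimension $d-\dim L_{\mathbf w}(C(\mathbf w)\cup Z)$. Given $Z$, the entropy of $\mathbf w$ is $d$ words. The chain rule now gives the claim. ∎

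Call a family $\mathcal D$ of sets *decreasing* if it is closed under taking subsets. For a nonempty such family, let $\operatorname{dist}(Z,\mathcal D)=\min\{|R|:Z\setminus R\in\mathcal D\}$.

**Lemma 3.** *Let $\mathcal D$ be a nonempty decreasing family on a finite ground set. Let $0<\theta\le\rho<1$ and $\lambda=\rho/\theta$. Then*
$$\mathbb E_{Z\sim\theta}\big[\lambda^{\operatorname{dist}(Z,\mathcal D)}\big]\cdot\Pr_{Z\sim\rho}[Z\in\mathcal D]\le1.$$

*Proof.* We use induction on the ground set; the empty case is clear. Fix an element $c$. On the remaining elements, let $\mathcal D_0=\{Z:Z\in\mathcal D\}$ and $\mathcal D_1=\{Z:Z\cup\{c\}\in\mathcal D\}$. Let $a_0\ge a_1$ be their probabilities at density $\rho$, and note that $a_0>0$.

If $c\notin Z$, the distance is $\operatorname{dist}(Z,\mathcal D_0)$. If $c\in Z$, it is at most $1+\operatorname{dist}(Z\setminus\{c\},\mathcal D_0)$. It is then also at most $\operatorname{dist}(Z\setminus\{c\},\mathcal D_1)$, when $\mathcal D_1$ is nonempty.

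Put $y=\max\{a_1/a_0,\,1/\lambda\}\le1$. By induction, the expectation is at most
$$\frac{1-\theta}{a_0}+\theta\min\Big\{\frac\lambda{a_0},\frac1{a_1}\Big\}=\frac1{a_0}\Big(1+\frac\theta y(1-y)\Big)\le\frac{1+\rho(1-y)}{a_0}.$$
The probability of $\mathcal D$ is $(1-\rho)a_0+\rho a_1\le a_0(1-\rho(1-y))$. The product of the two bounds is at most $1$. ∎

### 4.3 Growing a Core

Assume that $1\le q<k+1$. Define $\rho$ and $\theta\le\rho$ by
$$\rho=\frac1{32r},\qquad\theta^{\,k+1-q}=\frac{\rho^{\,k+1}}{36},\qquad\text{so that}\quad2\Big(\frac\theta\rho\Big)^{k+1}=\frac{\theta^q}{18}.\tag{4}$$
To cover the last part of Theorem 1 as well, we assume that for each $\mathbf w$ the cost is either at most $qB$ for every $U$, or at most $qB/2$ on average over $U$.

We will use the following averaging fact twice. If $X,Y\ge0$ are random variables on a finite space and $\mathbb EY>0$, then some outcome has $Y>0$ and $X/Y\le\mathbb EX/\mathbb EY$.

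Fix $\mathbf w$ and drop it from the notation. For a set $C$ of cells, called the *core*, let
$$\mathcal E(C)=\Big\{j\in[d]:\ \Pr_{Z\sim\rho}\big[j\in\operatorname{piv}L(C\cup Z)\big]\ge\tfrac12\Big\}.$$
This set grows with $C$. Let $g(U)=|\mathcal E(C\cup P(U))\setminus\mathcal E(C)|$ be the gain from adding the cells of one query.

**Lemma 4.** *Suppose that $B\le d\theta^q/18$ and $|\mathcal E(C)|<d/2$. Then there is a set $U$ of size $B$ with*
$$g(U)>0\qquad\text{and}\qquad|P(U)|\le\frac{18\,qB}{d\,\theta^q}\,g(U).$$

*Proof.* Let $H=[d]\setminus\mathcal E(C)$, so that $|H|>d/2$.

*Step 1: a distribution on queries.* We find $A\subseteq\mathcal E(C)$, with $b=B-|A|\ge1$, such that a uniformly random $b$-subset $S$ of $H$ satisfies
$$\mathbb E|P(A\cup S)|\le qb.\tag{5}$$
Under the worst-case cost bound, take $A=\emptyset$. Under the average bound, draw $U$ uniformly and condition on $A=U\setminus H$. The mean of $b$ is at least $B/2$, and the mean of the conditional cost is at most $qB/2$. The averaging fact gives (5).

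*Step 2: a sample answers many queries.* Let $U=A\cup S$, draw $Z\sim\theta$ independently, and put $Y=P(U)\cup Z$. Let $\mathcal S(Y)$ be the family of $b$-subsets $S'\subseteq H$ with $P(A\cup S')\subseteq Y$. It contains $S$. Define
$$V(Y)=\operatorname{span}\{\mathbf 1_{S'}-\mathbf 1_{S''}:\ S',S''\in\mathcal S(Y)\},\qquad D=\dim V(Y).$$
A member of $\mathcal S(Y)$ is determined by its intersection with $\operatorname{piv}V(Y)$. Hence
$$|\mathcal S(Y)|\le\sum_{i\le b}\binom Di\le\binom{D+b}b\le\Big(\frac{e(D+b)}b\Big)^b.$$

Given $S$, the law of $Y$ is the product measure of density $\theta$ conditioned on containing $P(U)$. Its relative entropy from that product measure is $|P(U)|\log(1/\theta)$. By (5), the mutual information between $S$ and $Y$ is at most $qb\log(1/\theta)$. The conditional entropy of $S$ given $Y$ is at most $\mathbb E\log|\mathcal S(Y)|$, so
$$\mathbb E\log|\mathcal S(Y)|\ge\log\binom{|H|}b-qb\log\frac1\theta\ge b\log\frac{|H|\theta^q}b.$$
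The last two displays and Jensen's inequality give $\mathbb E(D+b)\ge|H|\theta^q/e\ge d\theta^q/6$. Since $b\le d\theta^q/18$,
$$\mathbb ED\ge\frac{d\theta^q}9.\tag{6}$$

*Step 3: many pivots become likely.* Fix $U$ and put $C'=C\cup P(U)$. For $j\notin\mathcal E(C')$, the family
$$\mathcal D_j=\{Z:\ j\notin\operatorname{piv}L(C'\cup Z)\}$$
is decreasing and has probability more than $1/2$ at density $\rho$.

For every $R$ with $|R|\le k$, (3) gives
$$V(Y)\subseteq L(Y\setminus R)\subseteq L\big(C'\cup(Z\setminus R)\big).$$
So $j\in\operatorname{piv}V(Y)$ implies $\operatorname{dist}(Z,\mathcal D_j)\ge k+1$. By Lemma 3, Markov's inequality and (4), this has probability at most $2(\theta/\rho)^{k+1}=\theta^q/18$.

All pivots of $V(Y)$ lie in $H$, and exactly $g(U)$ elements of $H$ lie in $\mathcal E(C')$. Thus $\mathbb E[D\mid U]\le g(U)+d\theta^q/18$. With (6), this gives $\mathbb Eg(U)\ge d\theta^q/18$. Since $\mathbb E|P(U)|\le qB$, the averaging fact finishes the proof. ∎

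### 4.4 Proof of Theorem 1

We first show that
$$\theta^{-q}\ge\frac d{700\,qB}.\tag{7}$$
This is immediate if $B>d\theta^q/18$.

Otherwise, for each $\mathbf w$, start with $C=\emptyset$ and add the sets $P(U)$ supplied by Lemma 4 until $|\mathcal E(C)|\ge d/2$. The gains sum to at most $d$, so the final core has at most $18qB\theta^{-q}$ cells. By the definition of $\mathcal E$,
$$\mathbb E_{Z\sim\rho}\dim L(C\cup Z)\ge d/4.$$
Average over $\mathbf w$ and apply Lemma 2:
$$\frac d4\le\frac d8+36\,qB\theta^{-q}+\frac d{16}+2.$$
Hence $d/16\le38\,qB\theta^{-q}$, which gives (7).

Let $\beta=\frac1q-\frac1{k+1}$. By (4) and $k\ge1$,
$$(\theta^{-q})^{\beta}=36^{1/(k+1)}\cdot32r\le200r.$$
Together with (7), this proves (1).

For (2), suppose that $q<(k+1)/2$. Then $\beta\ge1/(2q)$, so $d/(700qB)\le\theta^{-q}\le(200r)^{2q}$. Since $700q\le200^{2q}$, we get $d/B\le(200r)^{4q}$.

The average-cost statement was included in the assumption of Section 4.3. ∎

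### 4.5 Proof of Theorem 2(a)

Suppose that $q$ is smaller than the first two terms of the minimum. In particular, $d\ge32$. Put $k=\lceil2q\rceil$, so that $k\le3q\le t/2$. Fix a seed. Call a set $J$ of workers *fooling* if the scheme is not sound against $J$.

**Claim 1.** *For every set $T$ of at most $m/(32r)$ workers, there is a fooling set of size at most $k$ that is disjoint from $T$.*

*Proof.* Append to $\sigma(\mathbf w)$ the list of nonzero cells owned by $T$, with their addresses. Since the storage is balanced, the result fits in $d/32+d/16+1\le d/8$ words.

Our $q$ violates (2) with $k$ in place of $t$. So Property $\mathbf C_k$ fails for the enlarged $\sigma$, for some $\mathbf w$, $\mathbf w'$ and $U$. The two encodings differ in at most $k$ cells of $P_{\mathbf w}(U)$, none of which is owned by $T$. By Lemma 1, the owners of these cells form a fooling set. ∎

If the empty set is fooling, the scheme is unsound against every $I$. Otherwise, repeated use of Claim 1 gives $\ell\ge m/(32rk)$ disjoint fooling sets of size at most $k$.

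Let $I$ be a uniformly random set of $t$ workers. It contains any one of these sets with probability at least $(t/2m)^k$. Sampling without replacement is negatively associated [JP83], so decreasing events on disjoint sets of workers hold together with probability at most the product of their probabilities. Therefore $I$ contains a fooling set with probability at least $1-\exp(-\ell(t/2m)^k)$.

This holds for every seed, so $\ell(t/2m)^k\le-\ln(1-\delta)\le2\delta$. It follows that
$$\frac m{64r\delta}\le k\Big(\frac{2m}t\Big)^k\le\Big(\frac{4m}t\Big)^{3q},$$
which gives the third term. ∎

## 5 Our Solutions to Coordinate Access

### 5.1 Random Committees

We prove Theorem 2(b). Fix $\alpha\in(\tau,1/2)$, write $\mathrm{KL}$ for the binary relative entropy, and let
$$\ell=\min\left\{\Big\lceil\frac t\alpha\Big\rceil,\ \Big\lceil\frac{\ln(m/\delta)}{\mathrm{KL}(\alpha\,\|\,t/m)}\Big\rceil\right\}\le m.$$
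The seed selects $\lfloor m/\ell\rfloor$ disjoint random committees of $\ell$ workers. Split $\mathbf w$ into blocks of $\ell-2\lfloor\alpha\ell\rfloor$ words. Encode each block with a Reed–Solomon code of length $\ell$, and assign the blocks to the committees in turn. Each worker stores at most $1+2d/((1-2\alpha)m)$ words.

To read a coordinate, the master decodes its block. To update it, the master also writes the block back. The overhead is at most $2\ell$.

All operations succeed if no committee has more than $\alpha\ell$ corrupt members. This is certain when $\ell=\lceil t/\alpha\rceil$. Otherwise, Hoeffding's bound for sampling without replacement shows that a given committee fails with probability at most $\exp(-\ell\,\mathrm{KL}(\alpha\|t/m))\le\delta/m$. A union bound gives failure probability $\delta$. Finally, $\mathrm{KL}(\alpha\|x)=\Omega(\log(1/x))$ for $0<x\le\tau$. ∎

### 5.2 A Read-Only Table

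We now turn to Theorem 3. A *tape* is a sequence of words stored in blocks of $m-2t$, each Reed–Solomon coded across all the workers, as in [DSD19]. With $O(m)$ workspace, the master can reliably scan a tape of $N\ge m$ words in $O(N)$ probes. It can merge-sort the tape in $O(N\log N)$ probes.

**Lemma 5.** *Fix an integer $s\ge1$ and $\tau<1/2$. Let $t\le\tau m$ and $m\le B\le N$. An array of $N$ words can be stored in $O(N)$ cells so that any $B$ entries are read deterministically with $O(BN^{2/s})$ probes and workspace, tolerating any $t$ workers. The table can be built from a tape in $O(N\log N)$ probes within the same workspace.*

*Proof.* Put $\epsilon=(1-2\tau)/7$ and $h=\lceil N^{1/s}\rceil$. Choose a prime $\kappa$ between $(s+2)sh/\epsilon$ and twice that number, and let $\mathbb K=\mathbb F_\kappa$.

Write each word in base $\kappa$ and treat the digit positions in parallel. The digits stored at one point fit in two words. So it suffices to describe the table for an array over $\mathbb K$.

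*Encoding.* Place the array on a grid of side $h$ in $\mathbb K^s$. Let $f$ be the interpolating polynomial of degree less than $h$ in each variable. Deal its $\kappa^s=O(N)$ values to the workers in turn, and let $\pi_a$ be the fraction held by worker $a$. Since $\kappa^s\ge m/\epsilon$, any $t$ workers hold a fraction at most $\tau+\epsilon$.

The values are computed on tapes in $s$ rounds, one per variable. Each round sorts the entries into lines parallel to that axis, and extends each line from $h$ to $\kappa$ values.

*Choosing the probes.* Let $\mathbf u_1,\dots,\mathbf u_B$ be the requested grid points, with repetitions allowed. Let $\mathbb K'=\mathbb K(\omega)$ be an extension of degree $s+2$, and put $\Lambda=\lceil2Bsh/\epsilon^2\rceil$. Since $B+\Lambda\le B\kappa^2\le|\mathbb K'|$, we can fix distinct elements $x_1,\dots,x_B,z_1,\dots,z_\Lambda$ of $\mathbb K'$.

Let $\varphi_0$ be the curve of degree less than $B$ with $\varphi_0(x_l)=\mathbf u_l$ for all $l$. For $\boldsymbol\xi,\boldsymbol\xi'\in(\mathbb K')^s$, define
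$$\varphi(T)=\varphi_0(T)+(\boldsymbol\xi+T\boldsymbol\xi')\prod_{l=1}^B(T-x_l).$$
For $i\in[\Lambda]$, let $\psi_i\in\mathbb K[T]^s$ be the unique curve of degree less than $s+2$ with $\psi_i(\omega)=\varphi(z_i)$. The master asks for $f(\psi_i(y))$ for all $i\in[\Lambda]$ and $y\in\mathbb K$. These are $\Lambda\kappa=O(BN^{2/s})$ requests, counted with repetition.

Let $\nu_a$ be the fraction of the requests sent to worker $a$. If $\boldsymbol\xi,\boldsymbol\xi'$ are uniform, the curves $\psi_i$ are uniform and pairwise independent. So $\nu_a$ has mean $\pi_a$ and variance at most $\pi_a/\Lambda$, and
$$\mathbb E\sum_a|\nu_a-\pi_a|\le\sqrt{m/\Lambda}\le\epsilon.$$
The master takes the first pair $(\boldsymbol\xi,\boldsymbol\xi')$ for which this sum is at most $2\epsilon$. At least half of all pairs qualify, and the test uses no probes. The distributions $\nu$ and $\pi$ are then within $\epsilon$ in total variation. Hence every set of $t$ workers answers at most a $\tau+2\epsilon$ fraction of the requests.

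*Decoding.* A *candidate* consists of a polynomial $G\in\mathbb K'[T]$ of degree at most $\epsilon\Lambda$, and polynomials $G_i\in\mathbb K[T]$ of degree at most $\epsilon\kappa$ with $G_i(\omega)=G(z_i)$. It predicts the answer $G_i(y)$ to request $(i,y)$.

The polynomials $f\circ\varphi$ and $f\circ\psi_i$ form a candidate, because their degrees are at most $(B+1)sh$ and $(s+2)sh$. This candidate disagrees with at most a $\tau+2\epsilon$ fraction of the answers.

Take two candidates with different $G$. Their polynomials $G_i$ differ for at least a $1-\epsilon$ fraction of the indices $i$. So their predictions differ on at least a $(1-\epsilon)^2\ge1-2\epsilon$ fraction of the requests. Since $2(\tau+2\epsilon)<1-2\epsilon$, every candidate nearest to the answers has $G=f\circ\varphi$. The master finds one and outputs $G(x_l)=f(\mathbf u_l)$ for each $l$. ∎

### 5.3 Supporting Updates

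Let $i^*=\lceil\log_2(d/B)\rceil$. Level $i<i^*$ is either empty or holds a sorted list of at most $2^iB$ coordinate–value pairs, padded to that length. Level $i^*$ lists all $d$ coordinates. Each nonempty level is stored both on a tape and in a table from Lemma 5.

An update finds the first empty level $i<i^*$. It merges the new pairs with levels $0,\dots,i-1$, keeping the newest value of each coordinate. It stores the result at level $i$ and empties the lower levels. If there is no empty level, everything is merged into level $i^*$. A counter tells the master which levels are occupied.

A read runs $B$ binary searches in parallel in each occupied level. For each coordinate, it returns the value from the lowest level that contains it. All reads of tapes and tables are correct, so by induction the honest workers always hold the intended contents.

### 5.4 Resource Requirement Analysis

**Storage.** The level sizes are geometric, so the total is $O(d)$, including temporary tapes.

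**Reads.** A read calls Lemma 5 $O(\log^2d)$ times. With $s>2/\gamma$, the cost and the workspace are $O(Bd^\gamma)$.

**Updates.** Level $i$ is rebuilt at most once per $2^i$ updates, at cost $O(2^iB\log d)$. Summing over the levels gives amortized cost $O(B\log^2d)$.

**Initial encoding.** Building level $i^*$ costs $O(d\log d)$.

This proves Theorem 3. ∎

## 6 Extensions

### 6.1 Real-Valued Encodings and Stragglers

Theorem 1 also holds over $\mathbb R$, the setting of [DSD19], when $\mathbf v$ and $\sigma$ are linear and there are at most $rd$ cells. In that case $\dim L_{\mathbf w}(Z)\le\mu+|Z|$, which replaces Lemma 2. No other step uses the finiteness of the field.

The theorem also holds for deterministic one-round schemes in which each worker replies from its own cells and any $m-t$ replies determine the answer. Changing $t$ of the probed cells changes at most $t$ replies, so Property $\mathbf C_t$ holds.

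### 6.2 Schemes Without a Storage Budget

Consider a deterministic scheme that starts from an all-zero memory and has amortized update overhead $u$. Writing $\mathbf w$ in $\lceil d/B\rceil$ updates leaves at most $2ud$ nonzero cells. Under the other hypotheses of Theorem 1, inequality (2) applies with $r=2u$. For large $d/B$ this gives
$$\max\{q,u\}=\Omega\left(\min\left\{t,\ \frac{\log(d/B)}{\log\log(d/B)}\right\}\right).$$
So extra addressable memory does not give constant overhead for both reading and updating.

### 6.3 Coordinate Descent on Sparse Data

Take $f(\mathbf w)=\frac12\|\mathbf X\mathbf w-\mathbf 1\|^2$ with $\mathbf X=\operatorname{diag}(\mathbf x)$ and $\mathbf x\in\{0,\dots,p-1\}^d$. Then $\nabla_Uf(\mathbf 0)=-\mathbf x_U$. A deterministic Byzantine-resilient oracle for block gradients of sparse least squares therefore implements $\mathsf{Read}$, and Theorem 1 applies to it. This is consistent with [DSD19], where the blocks are fixed. It also matters only for sparse data: on dense columns of at least $m$ entries, processing a column already costs more than our bound.

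In the other direction, consider a generalized linear model in fixed-point arithmetic, with $n$ samples and a sparse data matrix $\mathbf X$. Keep the nonzero entries by column, the labels, $\mathbf w$ and $\mathbf X\mathbf w$ in one array of length $N=O(\operatorname{nnz}(\mathbf X)+n+d)$, and assume $N\ge m$. Once $U$ is selected, a CD iteration touches $O(|U|+\operatorname{nnz}(\mathbf X_U))$ entries in a constant number of stages.

With the master doing the arithmetic, Theorem 3 reproduces the fault-free iterates exactly. It uses $O(N)$ storage and
$$O\big((m+|U|+\operatorname{nnz}(\mathbf X_U))\,N^\gamma\big)$$
amortized probes per iteration, for any sequence of sets $U$.
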